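\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Top}{Top}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{thmA}{Theorem \ref{thm:main}}
\newtheorem*{thmB}{Theorem \ref{thm:even}}
\newtheorem*{thmC}{Theorem \ref{thm:odd}}
\newtheorem*{thmD}{Theorem \ref{thm:finite}}

\title{Unforced homology in random chain complexes conditioned on $d^2\approx 0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ababneh and Kahle defined random chain complexes using surface measure on the variety $d^2=0$, and proved for several families of dimensions that total homology is as small as possible. We determine how much of this survives when Gaussian matrices are instead conditioned on $\|d^2\|\le\eps$ and $\eps\to0$. For every length and all dimensions the limit exists, and each map has the least rank that it takes on any top-dimensional stratum. The two models therefore have the same Betti numbers exactly when that stratum is unique, and we find the largest possible excess of homology in each length. For spaces of equal dimension $m$ and even length $n\ge 2m$, total homology is $m(n+3-2m)$ in place of $m$. For odd length $n\ge5$, imposing the equations with two tolerances of different orders gives $(n-3)m$ in place of $0$. The Betti numbers of the first limit also occur, with probability tending to one as $p,\ell\to\infty$, in the reduction modulo $p$ of a uniformly random complex over $\Z/p^\ell$.
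\end{abstract}

\maketitle

\section{Introduction}

Many theorems of stochastic topology say that homology vanishes once the obvious obstructions are gone. Random $3$-manifolds \cite{DT} and random simplicial complexes \cite{LM} are well-known examples. Random chain complexes over finite fields were considered in \cite{GP,CZ}. Ababneh and Kahle \cite{AK} proposed an algebraic explanation over $\R$. They condition a sequence of random matrices to be a chain complex, and show in several cases that the Betti numbers then sum to $|\chi|$, the least value that the Euler formula permits.

Their results do not depend on the density of the matrices. They do involve one choice, because the conditioning event has probability zero: it is approximated by the sequences that are \emph{close to a chain complex}. One can also approximate it by the sequences that \emph{nearly satisfy the equations} $d_id_{i+1}=0$. We ask how far the results of \cite{AK} extend to this second approximation, and we answer the question for all dimensions.

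It is a basic principle of singular learning theory that such conditioning favors singular points \cite{Wa}. For two matrices, the order of magnitude of $\prob(\|d_1d_2\|\le\eps)$ follows from work of Aoyagi and Watanabe \cite{AW}. It is obtained from singular values and a linear program in \cite[Proposition 4.6]{Arcs}, and our argument is of the same kind. The event that the \emph{whole} product $d_1\cdots d_n$ is small has been studied by Aoyagi \cite{Ao}, by Lehalleur and Rim\'anyi \cite{LR}, and by Tian \cite{Ti}. Tian explains how that event spreads over many logarithmic scales near the intersection of the top-dimensional components, a mechanism that also operates here. For $n\ge3$ those three papers concern a different variety. To our knowledge, the limit law for chain complexes of general length, and its homology, have not been determined before.

\medskip

Fix $n\ge2$ and nonnegative integers $\vec a=(a_0,\dots,a_n)$. Let $\R^N$ be the space of all sequences of linear maps
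\[
0\leftarrow \R^{a_0}\xleftarrow{d_1}\R^{a_1}\xleftarrow{d_2}\cdots\xleftarrow{d_n}\R^{a_n}\leftarrow0 .
\]
Using Frobenius norms, define the \emph{residual}
\[
R(d)=\Big(\sum_{i=1}^{n-1}\|d_id_{i+1}\|^2\Big)^{1/2}.
\]
The chain complexes form the variety $M(\vec a)=\{R=0\}$, whose codimension we call $c$. A complex with ranks $\vec r=(r_1,\dots,r_n)$ has Betti numbers $\beta_i=a_i-r_i-r_{i+1}$, where $r_0=r_{n+1}=0$. Its \emph{total homology} is $\sum\beta_i$.

Let $\Top(\vec a)$ be the set of $\vec r$ for which the complexes with ranks $\vec r$ form a set of dimension $\dim M(\vec a)$. These are the rank vectors that occur in the model of \cite{AK}. They all have the same total homology (Lemma \ref{lem:lattice}), which we call $h$. Put
\[
r_i^*=\min_{\vec r\in\Top(\vec a)}r_i,\qquad
\theta=\sum_{i\text{ odd}}\Big(\max_{\vec r\in\Top(\vec a)}r_i-r_i^*\Big),\qquad
K=\lfloor n/2\rfloor+1,
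\]
and $\beta_i^*=a_i-r_i^*-r_{i+1}^*$. Our main result is the following.

\begin{thmA}
Let $d$ be a standard Gaussian vector in $\R^N$, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] $\prob(R(d)\le\eps)\sim C\eps^c(\log 1/\eps)^\theta$ for some $C=C(\vec a)>0$.
\item[(b)] The law of $d$ given $R(d)\le\eps$ converges weakly to a probability measure $\nu$ on $M(\vec a)$, under which the rank vector is almost surely $\vec r^{\,*}$.
\item[(c)] Under $\nu$, total homology is almost surely $h+2\theta$. We have $\theta=0$ if and only if $\Top(\vec a)$ has one element. The maximum of $\theta$ over all $\vec a$ of length $n$ is $\lfloor K^2/4\rfloor$.
\end{enumerate}
\end{thmA}

So the conclusions of \cite{AK} carry over precisely when they predict a single Betti vector. When they predict several, the limit has none of them, and its total homology is strictly larger. For instance, the two vectors $((\chi\pm1)/2,\,0,\,(\chi\mp1)/2)$ of \cite[Theorem 3.2]{AK} are replaced by $((\chi+1)/2,\,1,\,(\chi+1)/2)$. The ranks in the limit do not change if we use another norm, or another density that is bounded below near the origin and has Gaussian tails (Corollary \ref{cor:robust}).

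The effect is large for long complexes of equal dimensions $m$. In even length, the model of \cite{AK} has total homology $m$ and no homology in odd degrees.

\begin{thmB}
Let $n$ be even and $a_i=m\ge1$ for all $i$. Write $m=qK+s$ with $0\le s<K$. Under $\nu$, almost surely
\begin{align*}
\beta_{2k-1}&=\min\{k,\,K-k,\,s,\,K-s\} &&(1\le k<K),\\
\beta_{2k}&=q+\min\{k+1,\,K-k,\,s,\,K-s+1\} &&(0\le k<K),
\end{align*}
and total homology is $m+2s(K-s)$.
\end{thmB}

If $n\ge2m$, the total is $m(n+3-2m)$, out of a total dimension of $m(n+1)$. Moreover $\beta_i=m$ whenever $2m-2\le i\le n-2m+2$. Thus for fixed $m$ and large even $n$, all but a bounded number of the maps are zero.

In odd length with equal dimensions, the random complex of \cite{AK} is exact, and by Theorem \ref{thm:main} so is ours. This fails badly if the equations are imposed with tolerances that are not comparable.

\begin{thmC}
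Let $n\ge5$ be odd and $a_i=m\ge1$ for all $i$. Condition a standard Gaussian $d$ on
\[
\|d_1d_2\|\le\eps,\qquad \|d_{n-1}d_n\|\le\eps,\qquad \|d_id_{i+1}\|\le\eta\eps\quad(2\le i\le n-2).
\]
As $\eps,\eta\to0$, at any relative rate, the conditional law converges weakly to a random chain complex whose Betti vector is almost surely $(0,0,m,\dots,m,0,0)$.
\end{thmC}

Finally, the numbers $\beta_i^*$ arise in a model where one only has to count.

\begin{thmD}
There is $C=C(\vec a)$ with the following property. Let $p$ be prime and $\ell\ge1$. Choose uniformly a sequence of $a_{i-1}\times a_i$ matrices $d_i$ over $\Z/p^\ell$ with $d_id_{i+1}=0$ for all $i$, and let $\beta_i$ be the Betti numbers of its reduction modulo $p$. Then
\[
\prob(\beta_i\ge\beta_i^*\text{ for all }i)\ge1-\frac C\ell,\qquad
\prob(\beta_i=\beta_i^*\text{ for all }i)\ge1-\frac C\ell-\frac Cp .
\]
\end{thmD}

\section{The model}

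\subsection{Two ways to condition on $d^2=0$}

The model of \cite{AK} is the limit of conditioning on $\dist(d,M(\vec a))<\eps$, and ours is the limit of conditioning on $R(d)\le\eps$. That two such limits can differ is the Borel--Kolmogorov paradox. Our results therefore contradict nothing in \cite{AK}. For $\eps>0$ the conditioned sequence is usually not a complex, and homology always refers to the limit.

The case $\vec a=(1,1,1)$ shows what happens. Here $M(\vec a)$ is the union of the two axes in $\R^2$, and the first model picks a nonzero point on one of them. The set $\{|d_1d_2|\le\eps\}$ has Gaussian measure of order $\eps\log(1/\eps)$, but only $O(\eps)$ of this lies outside any fixed neighborhood of the origin. Hence the second limit is the zero complex.

\subsection{Rank vectors of maximal dimension}

If $n$ is even, append a space of dimension zero. There are then $K$ odd maps $d_1,d_3,\dots,d_{2K-1}$. Put
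\[
u_k=a_{2k-2},\qquad v_k=a_{2k-1},\qquad \mu_k=\min(u_k,v_k),
\]
so that $d_{2k-1}$ is $u_k\times v_k$ and $d_{2k}$ is $v_k\times u_{k+1}$. Let $B$ be the box of $x\in\Z^K$ with $0\le x_k\le\mu_k$, ordered coordinatewise. Define $F=F_1+F_2$ by
\begin{align*}
F_1(x)&=\sum_{k=1}^K(u_k-x_k)(v_k-x_k),\\
F_2(x)&=\sum_{k=1}^{K-1}\big[v_ku_{k+1}-(v_k-x_k)(u_{k+1}-x_{k+1})\big].
\end{align*}
Let $L$ be the set of minimizers of $F$ on $B$. For $x\in B$ define $\vec r(x)$ by
\[
r_{2k-1}(x)=x_k,\qquad r_{2k}(x)=\min(v_k-x_k,\ u_{k+1}-x_{k+1}).
\]

\begin{lemma}\label{lem:codim}
We have $c=\min_BF$ and $\Top(\vec a)=\{\vec r(x):x\in L\}$.
\end{lemma}

\begin{proof}
The odd maps with ranks $x$ form a manifold of codimension $F_1(x)$. Given them, the equations say that $d_{2k}$ is induced by an arbitrary linear map $\operatorname{coker}d_{2k+1}\to\ker d_{2k-1}$. So the complexes with odd ranks $x$ form a vector bundle of codimension $F(x)$ in $\R^N$. Outside a subset of lower dimension, their rank vector is $\vec r(x)$.
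\end{proof}

With the convention $x_0=x_{K+1}=v_0=u_{K+1}=0$, put
\[
b_k(x)=(u_{k+1}-x_{k+1})-(v_k-x_k)\qquad(0\le k\le K).
\]
The Betti numbers for $\vec r(x)$ are $\beta_{2k}=\max(b_k,0)$ and $\beta_{2k-1}=\max(-b_k,0)$. Expanding the squares gives
\begin{equation}\label{eq:squares}
F(x)=\tfrac12\sum_{k=0}^Kb_k(x)^2+\text{constant}.
\end{equation}
Consequently
\begin{equation}\label{eq:increment}
F(x+\xi)-F(x)=\sum_{k=1}^K\xi_k\big(b_k(x)-b_{k-1}(x)\big)+Q(\xi),
\end{equation}
where $Q(\xi)=\frac12\sum_{k=0}^K(\xi_k-\xi_{k+1})^2$ and $\xi_0=\xi_{K+1}=0$. Note that $Q(\xi)\ge1$ for every nonzero $\xi\in\Z^K$.

\begin{lemma}\label{lem:lattice}
The set $L$ has the following properties.
\begin{enumerate}
\item[(a)] It has a least element $x^-$ and a greatest element $x^+$.
\item[(b)] Every maximal chain in $L$ has $\theta$ steps. Each step adds $1$ to one coordinate $x_k$ and exchanges the values of $b_{k-1}$ and $b_k$.
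\item[(c)] All vectors in $\Top(\vec a)$ have the same total homology $h$. Also $r^*_{2k-1}=x_k^-$, $r^*_{2k}=r_{2k}(x^+)$, and $\sum\beta_i^*=h+2\theta$.
\item[(d)] $\theta\le\lfloor K^2/4\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $F$ is a sum of functions of one coordinate and of the terms $-x_kx_{k+1}$. Hence $F(x\vee x')+F(x\wedge x')\le F(x)+F(x')$, and $L$ is closed under coordinatewise maximum and minimum. By Lemma \ref{lem:codim}, $\theta=\sum_k(x_k^+-x_k^-)$.

(b) Let $x<x'$ lie in $L$, and apply \eqref{eq:increment} with $\xi=x'-x$. Since $Q(\xi)>0$, some $k$ with $\xi_k>0$ has $b_k(x)-b_{k-1}(x)\le-1$. If $e_k$ is the $k$th unit vector, then $x+e_k\le x'$ and
\[
F(x+e_k)-F(x)=b_k(x)-b_{k-1}(x)+1\le0 .
\]
Thus $x+e_k\in L$ and $b_{k-1}(x)=b_k(x)+1$. Adding $e_k$ lowers $b_{k-1}$ by one and raises $b_k$ by one, so it exchanges them.

(c) By (b), the total homology $\sum|b_k|$ is constant on $L$. The function $r_{2k}(x)$ is nonincreasing in $x$, which gives the formulas for $\vec r^{\,*}$. So $\vec r^{\,*}$ is obtained from $\vec r(x^+)$ by lowering the odd ranks by a total of $\theta$. This raises total homology by $2\theta$.

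(d) Let $\Delta=x^+-x^-$, $\xi=\lfloor\Delta/2\rfloor$ and $\xi'=\lceil\Delta/2\rceil$. By minimality and \eqref{eq:increment},
\begin{align*}
0&\le F(x^-+\xi)+F(x^-+\xi')-F(x^-)-F(x^+)\\
&=-\sum_{k=0}^K(\xi_k-\xi_{k+1})(\xi'_k-\xi'_{k+1}).
\end{align*}
Each product in the sum is nonnegative, and it is positive if $|\Delta_k-\Delta_{k+1}|\ge2$. Therefore $|\Delta_k-\Delta_{k+1}|\le1$ for $0\le k\le K$.

Next, $\Delta_j=0$ for some $1\le j\le K$. Otherwise $x^-+\one\in B$, where $\one=(1,\dots,1)$, and $b_0(x^-)\ge1$ and $b_K(x^-)\le-1$. Then \eqref{eq:increment} would give $F(x^-+\one)<F(x^-)$. Since $\Delta$ vanishes at $0$, $j$ and $K+1$, we obtain
\[
\theta\le\Big\lfloor\frac{j^2}4\Big\rfloor+\Big\lfloor\frac{(K+1-j)^2}4\Big\rfloor
\le\Big\lfloor\frac{K^2+1}4\Big\rfloor=\Big\lfloor\frac{K^2}4\Big\rfloor.\qedhere
\]
\end{proof}

\section{Random complexes with arbitrary dimensions}

\begin{theorem}\label{thm:main}
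Let $d$ be a standard Gaussian vector in $\R^N$, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] $\prob(R(d)\le\eps)\sim C\eps^c(\log 1/\eps)^\theta$ for some $C=C(\vec a)>0$.
\item[(b)] The law of $d$ given $R(d)\le\eps$ converges weakly to a probability measure $\nu$ on $M(\vec a)$, under which the rank vector is almost surely $\vec r^{\,*}$.
\item[(c)] Under $\nu$, total homology is almost surely $h+2\theta$. We have $\theta=0$ if and only if $\Top(\vec a)$ has one element. The maximum of $\theta$ over all $\vec a$ of length $n$ is $\lfloor K^2/4\rfloor$.
\end{enumerate}
\end{theorem}

We first replace the cutoff by a Gaussian weight. Let $Z(\eps)=\E\,e^{-R^2/2\eps^2}$, and let $\prob_\eps$ have density $e^{-R^2/2\eps^2}/Z(\eps)$ with respect to standard Gaussian measure. Write $T=\log(1/\eps)$, and assume $T\ge1$. In this section constants depend only on $\vec a$, unless stated otherwise.

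\subsection{Integrating out the even maps}

We use the following classical fact \cite[Section 3.2]{Mu}. A standard Gaussian $u\times v$ matrix is distributed as $U\Sigma V^\top$, with independent factors. The matrices $U$ and $V$ are Haar orthogonal. The diagonal entries $\sigma_1>\dots>\sigma_{\min(u,v)}>0$ of $\Sigma$ have density proportional to
\[
\prod_j\sigma_j^{|u-v|}e^{-\sigma_j^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2).
\]
Write
\begin{equation}\label{eq:svd}
d_{2k-1}=U_k\Sigma_kV_k^\top,\qquad d_{2k}=V_kG_kU_{k+1}^\top,
\end{equation}
where the $G_k$ are further independent standard Gaussian matrices. The singular values $\sigma_{k,j}$ of $d_{2k-1}$ are indexed by $I=\{(k,j):1\le j\le\mu_k\}$, and we set $\sigma_{k,j}=0$ for $j>\mu_k$. Then
\begin{equation}\label{eq:residual}
R^2=\sum_{k,i,j}(\sigma_{k,i}^2+\sigma_{k+1,j}^2)\,G_k(i,j)^2 .
\end{equation}
Here and below, triples $(k,i,j)$ run over $k<K$, $i\le v_k$ and $j\le u_{k+1}$.

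It follows that under $\prob_\eps$ the $U_k$ and $V_k$ remain Haar and independent of everything else. Given the singular values, the $G_k(i,j)$ are independent centered normal variables with standard deviations
\[
g_{k,i,j}=\big(1+(\sigma_{k,i}^2+\sigma_{k+1,j}^2)/\eps^2\big)^{-1/2}.
\]
The variables $t_{k,j}=-\log\sigma_{k,j}$, for $(k,j)\in I$, have density proportional to
\begin{equation}\label{eq:density}
w_T(t)=\prod_{(k,j)\in I}\sigma_{k,j}^{|u_k-v_k|+1}e^{-\sigma_{k,j}^2/2}\
\prod_k\prod_{i<j\le\mu_k}(\sigma_{k,i}^2-\sigma_{k,j}^2)\ \prod_{k,i,j}g_{k,i,j}
\end{equation}
on the chamber where $t_{k,j}$ increases with $j$. We put $w_T=0$ elsewhere. Also $Z(\eps)=C_0\int w_T$ for a constant $C_0>0$. The density \eqref{eq:density} is a real, regularized relative of the Cauchy matrix chain of \cite{BB}.

Let $x_k^t(\tau)=\#\{j:t_{k,j}\le\tau\}$, where $t_{k,j}=\infty$ for $j>\mu_k$. For $(k,j)\in I$ let
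\[
\alpha_{k,j}=|u_k-v_k|+1+2(\mu_k-j)=u_k+v_k+1-2j\ge1 .
\]
On the chamber we have
\begin{equation}\label{eq:layers}
\begin{aligned}
F_1(x^t(\tau))&=\sum_{(k,j)\in I:\ t_{k,j}>\tau}\alpha_{k,j},\\
F_2(x^t(\tau))&=\#\{(k,i,j):\min(t_{k,i},t_{k+1,j})\le\tau\}.
\end{aligned}
\end{equation}
The first identity is a telescoping sum, and the second follows by counting the complementary triples.

\subsection{Three sizes of singular values}

Call $(k,j)$ \emph{large} if $j\le x_k^-$, \emph{intermediate} if $x_k^-<j\le x_k^+$, and \emph{small} if $j>x_k^+$. The set $J$ of intermediate indices has $\theta$ elements. For $\iota\in I$ write
\[
t_\iota=Tz_\iota+y_\iota,
\]
where $z_\iota=0$ if $\iota$ is large, $z_\iota=1$ if $\iota$ is small, and $y_\iota=0$ if $\iota$ is intermediate. The free variables are $y\in\R^{I\setminus J}$ and $z\in\R^J$, and the Jacobian is $T^\theta$.

Let $\mathcal O$ be the set of $z\in(0,1)^J$ whose coordinates are distinct, increase with $j$ for each $k$, and satisfy $x^z(\tau)\in L$ for all $0<\tau<1$. As $\tau$ increases, $x^z(\tau)$ goes from $x^-$ to $x^+$ by unit steps. By Lemma \ref{lem:lattice}(b), $\mathcal O$ is a disjoint union of simplices of volume $1/\theta!$, one for each maximal chain in $L$. If $\theta=0$, it is a point of mass one.

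\begin{lemma}\label{lem:limit}
As $T\to\infty$, the function $e^{cT}w_T$ of $(y,z)$ converges in $L^1$ to $W(y)1_{\mathcal O}(z)$, for some $W\ge0$ with $0<\int W<\infty$.
\end{lemma}

\begin{proof}
We apply dominated convergence. Write $t_+$ and $t_-$ for the positive and negative parts of a real number $t$.

\emph{The majorant.} In \eqref{eq:density}, bound $\sigma_{k,i}^2-\sigma_{k,j}^2$ by $\sigma_{k,i}^2$. The total power of $\sigma_\iota$ is then $\alpha_\iota$. Next use
\[
\sigma^\alpha e^{-\sigma^2/2}\le Ce^{-\alpha t_+-t_-},\qquad
g_{k,i,j}\le\exp\big(-(T-\min(t_{k,i},t_{k+1,j}))_+\big),
\]
where $\sigma=e^{-t}$. By \eqref{eq:layers},
\begin{align*}
\sum_\iota\alpha_\iota(t_\iota)_+&\ge\int_0^TF_1(x^t(\tau))\,d\tau+\sum_\iota(t_\iota-T)_+,\\
\sum_{k,i,j}(T-\min(t_{k,i},t_{k+1,j}))_+&\ge\int_0^TF_2(x^t(\tau))\,d\tau .
\end{align*}
Therefore $e^{cT}w_T\le Ce^{-D}$ on the chamber, where
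\[
D=\int_0^T\big(F(x^t(\tau))-c\big)\,d\tau+\sum_{\iota\in I}\dist(t_\iota,[0,T]).
\]
The integrand is nonnegative, and it is at least $1$ when $x^t(\tau)\notin L$.

If $\iota=(k,j)$ is large and $\tau<t_\iota$, then $x_k^t(\tau)<x_k^-$, so $x^t(\tau)\notin L$. Hence $D\ge|t_\iota|=|y_\iota|$. If $\iota$ is small and $\tau\ge t_\iota$, then $x_k^t(\tau)>x_k^+$. Hence $D\ge|t_\iota-T|=|y_\iota|$. If $\iota$ is intermediate, then $D\ge T\dist(z_\iota,[0,1])$. For $T\ge1$ this gives the integrable majorant
\[
C\exp\Big(-\max\Big\{\|y\|_\infty,\ \max_{\iota\in J}\dist(z_\iota,[0,1])\Big\}\Big).
\]
It also shows that the pointwise limit is zero when $z\notin[0,1]^J$.

\emph{The pointwise limit.} Up to a null set, we may now assume that $z\in(0,1)^J$ and that each of $y$ and $z$ has distinct coordinates. For each $k$, the large $y_{k,j}$, the intermediate $z_{k,j}$ and the small $y_{k,j}$ must each increase with $j$. If they do not, then $w_T=0$ for all $T$. If they do, then $t$ lies in the chamber for large $T$.

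Put $\rho_\iota=e^{-y_\iota}$, so that $\sigma_\iota=\eps^{z_\iota}\rho_\iota$ and $\rho_\iota=1$ for intermediate $\iota$. Treat an index with $j>\mu_k$ as small, with $z=1$ and $\rho=0$. The factors of \eqref{eq:density} behave as follows.
\begin{itemize}
\item The factor $e^{-\sigma_\iota^2/2}$ equals $e^{-\rho_\iota^2/2}$ if $\iota$ is large, and tends to $1$ otherwise.
\item The factor $\eps^{-2z_{k,i}}(\sigma_{k,i}^2-\sigma_{k,j}^2)$ equals $\rho_{k,i}^2-\rho_{k,j}^2$ if both indices are large or both are small. Otherwise it tends to $\rho_{k,i}^2$.
\item With $\iota=(k,i)$ and $\iota'=(k+1,j)$,
\[
\frac{g_{k,i,j}}{\eps^{1-\min(z_\iota,z_{\iota'})}}\longrightarrow
\begin{cases}
(\rho_\iota^2+\rho_{\iota'}^2)^{-1/2}&\text{if both are large},\\
\rho_\iota^{-1}&\text{if only $\iota$ is large},\\
\rho_{\iota'}^{-1}&\text{if only $\iota'$ is large},\\
(1+\rho_\iota^2+\rho_{\iota'}^2)^{-1/2}&\text{if both are small},\\
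1&\text{otherwise}.
\end{cases}
\]
\end{itemize}
None of these limits depends on $z$. Hence $w_T\sim\eps^{H(z)}W(y)$, where $W(y)>0$ for ordered $y$, and by \eqref{eq:layers}
\[
H(z)=\sum_{\iota\in I}\alpha_\iota z_\iota+\sum_{k,i,j}\big(1-\min(z_{k,i},z_{k+1,j})\big)=\int_0^1F(x^z(\tau))\,d\tau .
\]
This equals $c$ if $z\in\mathcal O$, and exceeds $c$ otherwise. Setting $W=0$ for unordered $y$, we obtain the stated limit. The majorant shows that $W$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:limit} gives
\begin{equation}\label{eq:Z}
Z(\eps)\sim C_1\eps^cT^\theta,\qquad C_1>0 .
\end{equation}
It also shows that under $\prob_\eps$ the pair $(y,z)$ converges in total variation to an independent pair $(y^*,z^*)$, with $z^*$ uniform on $\mathcal O$.

Write $G_k(i,j)=g_{k,i,j}G^0_k(i,j)$, with $G^0$ standard Gaussian and independent of $(y,z,U,V)$. Fix $y,U,V,G^0$ and $z\in\mathcal O$, and let $\eps\to0$ in \eqref{eq:svd}. The large singular values are fixed and positive, and all the others tend to zero. The number $g_{k,i,j}$ has a positive limit if $i>x_k^+$ and $j>x_{k+1}^+$, and tends to zero otherwise. These limits do not depend on $z$. So under $\prob_\eps$ the pair $(d,z)$ converges in law to an independent pair $(d^*,z^*)$.

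In $d^*$, the map $d^*_{2k-1}$ has rank $x_k^-$. The limit of $G_k$ is supported on a block of size $(v_k-x_k^+)\times(u_{k+1}-x_{k+1}^+)$. Given $y^*$, the entries of this block are independent nondegenerate normal variables. So $d^*_{2k}$ almost surely has rank $r_{2k}(x^+)$. By \eqref{eq:residual}, $R(d^*)=0$. By Lemma \ref{lem:lattice}(c), $d^*$ is therefore a chain complex with ranks $\vec r^{\,*}$. Let $\nu$ be its law.

We now return to the sharp cutoff. Let $Y=R^2/\eps^2$, and let $\phi\ge0$ be bounded and continuous. For $\lambda\ge0$ put $\eps'=\eps/\sqrt{1+2\lambda}$ and $T'=\log(1/\eps')$. By \eqref{eq:Z}, and since $T'/T\to1$,
\[
\E_\eps\big[\phi(d,z)e^{-\lambda Y}\big]=\frac{Z(\eps')}{Z(\eps)}\,\E_{\eps'}\big[\phi(d,zT'/T)\big]
\longrightarrow(1+2\lambda)^{-c/2}\,\E\phi(d^*,z^*).
\]
By the continuity theorem for Laplace transforms \cite[XIII.1]{Fe}, the finite measures $\E_\eps[\phi;Y\in\cdot\,]$ converge weakly to $\E\phi(d^*,z^*)$ times the chi-squared law with $c$ degrees of freedom. Integrate the function $e^{Y/2}1_{Y\le1}$, which is bounded and is continuous except at $Y=1$. This gives
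\begin{equation}\label{eq:sharp}
\frac{\E[\phi(d,z);\,R\le\eps]}{Z(\eps)}\longrightarrow\frac{\E\phi(d^*,z^*)}{2^{c/2}\,\Gamma(c/2+1)} .
\end{equation}
Parts (a) and (b) follow.

Part (c) is Lemma \ref{lem:lattice}, except that we must show the bound on $\theta$ is attained. For even $n$, take $m=\lfloor K/2\rfloor$ in Theorem \ref{thm:even} below, whose proof shows that $\theta=s(K-s)$. For odd $n$, append a zero space to the example of length $n-1$.
\end{proof}

\subsection{Other densities and norms}

\begin{cor}\label{cor:robust}
Let $f$ be a probability density on $\R^N$ that is bounded below by a positive constant near $0$ and satisfies $f(d)\le Ae^{-\delta\|d\|^2}$, for some $A,\delta>0$. Let $R'$ be measurable, with $R/A\le R'\le AR$ wherever $f>0$. Then the laws of $d\sim f$ given $R'(d)\le\eps$ are tight as $\eps\to0$. Every weak limit is concentrated on chain complexes with ranks $\vec r^{\,*}$.
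\end{cor}

\begin{proof}
Constants may now depend on $f$ and $A$. After rescaling $d$, we may assume that $f$ is at most a constant times the standard Gaussian density. Choose an open ball about $0$ of positive $\nu$-measure. By Theorem \ref{thm:main}, the part of this ball where $R\le\eps$ has volume at least $C^{-1}\eps^cT^\theta$ for small $\eps$. Since $R$ is homogeneous, the same holds for every ball about $0$, with another constant. So the event $R'\le\eps$ has $f$-probability at least $C^{-1}\eps^cT^\theta$.

By Theorem \ref{thm:main}(a), the conditional law is then at most a constant times the Gaussian law conditioned on $R\le A\eps$. This gives tightness, and every weak limit is at most a constant times $\nu$.
\end{proof}

This covers every norm on the products $d_id_{i+1}$. For compactly supported $f$, such as independent uniform entries in $[-1,1]$, it also covers every finite set of generators of the ideal generated by their entries. Indeed, the norms of two generating sets are comparable on compact sets.

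\section{Random complexes of equal dimensions}

We begin with even length.

\begin{theorem}\label{thm:even}
Let $n$ be even and $a_i=m\ge1$ for all $i$. Write $m=qK+s$ with $0\le s<K$. Under $\nu$, almost surely
\begin{align*}
\beta_{2k-1}&=\min\{k,\,K-k,\,s,\,K-s\} &&(1\le k<K),\\
\beta_{2k}&=q+\min\{k+1,\,K-k,\,s,\,K-s+1\} &&(0\le k<K),
\end{align*}
and total homology is $m+2s(K-s)$.
\end{theorem}

\begin{proof}
Here $x_K=0$ and $b_K=0$. The remaining $b_k$ are $b_0=m-x_1$ and $b_k=x_k-x_{k+1}$ for $1\le k<K$, and their sum is $m$. Every list of $K$ nonnegative integers with sum $m$ arises from the point $x_k=b_k+\dots+b_{K-1}$ of $B$. By \eqref{eq:squares}, $L$ corresponds to the lists with $s$ entries $q+1$ and $K-s$ entries $q$. This recovers \cite[Theorem 4.3]{AK}, and gives $h=m$.

The point $x^-$ has the larger entries first, and $x^+$ has them last. So
\[
x_k^-=q(K-k)+\max(0,s-k),\qquad x_k^+=q(K-k)+\min(s,K-k).
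\]
Passing from one list to the other takes $s(K-s)$ adjacent exchanges, so $\theta=s(K-s)$. By Lemma \ref{lem:lattice}(c), $r^*_{2k-1}=x_k^-$ and $r^*_{2k}=m-x_k^+$. The latter also holds for $k=0$ if we read $x_0^+=m$. Hence
\[
\beta^*_{2k-1}=x_k^+-x_k^-,\qquad \beta^*_{2k}=x_k^+-x_{k+1}^- .
\]
Substituting gives the stated formulas. Now apply Theorem \ref{thm:main}(b).
\end{proof}

For example, if $n=6$ and $m=2$, the Betti vector is $(1,1,2,2,2,1,1)$. In the model of \cite{AK} it has two entries $1$, in even degrees, and is otherwise zero.

The proof also shows how the additional homology is created. The lists above are lattice paths in an $s\times(K-s)$ rectangle, so maximal chains in $L$ are standard Young tableaux of that shape. By \eqref{eq:sharp}, the conditioned odd maps have $s(K-s)$ singular values of the form $\eps^{z}$ with $0<z<1$. In the limit, the relative order of these exponents is a uniformly random standard tableau. Each such singular value disappears as $\eps\to0$ and contributes $2$ to the total homology.

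\medskip

We turn to odd length, with two tolerances.

\begin{theorem}\label{thm:odd}
Let $n\ge5$ be odd and $a_i=m\ge1$ for all $i$. Condition a standard Gaussian $d$ on
\[
\|d_1d_2\|\le\eps,\qquad \|d_{n-1}d_n\|\le\eps,\qquad \|d_id_{i+1}\|\le\eta\eps\quad(2\le i\le n-2).
\]
As $\eps,\eta\to0$, at any relative rate, the conditional law converges weakly to a random chain complex whose Betti vector is almost surely $(0,0,m,\dots,m,0,0)$.
\end{theorem}

\begin{proof}
Put $d_1=X_1$ and $d_n=X_n$. Put $d_i=\eps X_i$ for even $i$, and $d_i=\eta X_i$ for the remaining odd $i$. The conditioning event becomes the fixed set $\mathcal E$ where $\|X_iX_{i+1}\|\le1$ for all $i$. The conditional density of $X$ is proportional to $1_{\mathcal E}\,e^{-\|d\|^2/2}$. This is dominated by, and converges pointwise to,
\[
\psi(X)=1_{\mathcal E}(X)\,e^{-(\|X_1\|^2+\|X_n\|^2)/2}.
\]
It suffices to prove that $\psi$ is integrable. For then $X$ converges in total variation to an absolutely continuous law. So $d_1$ and $d_n$ converge in law to invertible matrices, and all the other $d_i$ converge to zero.

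We have $1_{\mathcal E}\le Ce^{-R(X)^2/2}$. Use \eqref{eq:svd} and \eqref{eq:residual} for $X$, now with Lebesgue measure. Integrating over $G_k(i,j)$ gives a constant times
\[
(\sigma_{k,i}^2+\sigma_{k+1,j}^2)^{-1/2}\le e^{\min(t_{k,i},t_{k+1,j})}.
\]
Bounding the Vandermonde factors as before, we get
\[
\int\psi\le C\int\exp\Big(-\Phi(t)-\tfrac12\sum_j(\sigma_{1,j}^2+\sigma_{K,j}^2)\Big)\,dt ,
\]
where the integral is over the chamber and
\[
\Phi(t)=\sum_{\iota\in I}\alpha_\iota t_\iota-\sum_{k,i,j}\min(t_{k,i},t_{k+1,j}).
\]
Now $\sum\alpha_\iota=Km^2$, and there are $(K-1)m^2$ triples. So \eqref{eq:layers} gives
\[
\Phi(t)=\int_0^\infty\big(F(x^t(\tau))-(K-1)m^2\big)\,d\tau+\int_{-\infty}^0\big(F(x^t(\tau))-Km^2\big)\,d\tau .
\]
For equal dimensions, direct expansion shows that
\[
F(x)=(K-1)m^2+Q(m\one-x)=Km^2+Q(x)-m(x_1+x_K).
\]
Use the first expression for $\tau>0$ and the second for $\tau<0$. We have $Q(m\one-x^t(\tau))\ge1$ for $\tau<\max_\iota t_\iota$, and $Q(x^t(\tau))\ge1$ for $\tau\ge\min_\iota t_\iota$. Therefore
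\[
\Phi(t)\ge\|t\|_\infty-m\sum_j\big((t_{1,j})_-+(t_{K,j})_-\big).
\]
Finally, $e^{mt_-}e^{-\sigma^2/2}=\max(1,\sigma)^me^{-\sigma^2/2}$ is bounded. Hence $\int\psi\le C\int e^{-\|t\|_\infty}dt<\infty$.
\end{proof}

If instead $\eta>0$ is fixed, Corollary \ref{cor:robust} shows that every limit is exact. So the comparability hypothesis in that corollary cannot be dropped. Here an arbitrarily slow decay of $\eta$ changes total homology from $0$ to $(n-3)m$.

\section{Random complexes over $\Z/p^\ell$}

Over $\Z/p^\ell$, Smith normal form takes the place of the singular value decomposition.

\begin{theorem}\label{thm:finite}
There is $C=C(\vec a)$ with the following property. Let $p$ be prime and $\ell\ge1$. Choose uniformly a sequence of $a_{i-1}\times a_i$ matrices $d_i$ over $\Z/p^\ell$ with $d_id_{i+1}=0$ for all $i$, and let $\beta_i$ be the Betti numbers of its reduction modulo $p$. Then
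\[
\prob(\beta_i\ge\beta_i^*\text{ for all }i)\ge1-\frac C\ell,\qquad
\prob(\beta_i=\beta_i^*\text{ for all }i)\ge1-\frac C\ell-\frac Cp .
\]
\end{theorem}

\begin{proof}
All implied constants depend only on $\vec a$. Start with independent uniform matrices. For $1\le\tau\le\ell$, let $x_k(\tau)$ be the number of Smith invariants of $d_{2k-1}$ with $p$-adic valuation less than $\tau$. Then $x(1)\le\dots\le x(\ell)$ in $B$, and $x(1)$ lists the odd ranks modulo $p$.

We compute the law of this sequence as in Evans \cite{Ev}. A uniform $u\times v$ matrix over $\mathbb F_p$ has rank $r$ with probability
\[
p^{-(u-r)(v-r)}\frac{\pi_u\pi_v}{\pi_r\pi_{u-r}\pi_{v-r}},\qquad \pi_j=\prod_{i=1}^j(1-p^{-i})\in(\tfrac14,1].
\]
The fraction equals $1$ when $r=0$. Suppose a uniform matrix over $\Z/p^\ell$ has a given reduction of rank $r$. Taking a Schur complement shows that it is equivalent to $I_r\oplus pX$, with $X$ a uniform $(u-r)\times(v-r)$ matrix over $\Z/p^{\ell-1}$. Now iterate. At most $\sum\mu_k$ of the steps have $r\neq0$. So a given sequence $x(\cdot)$ has probability $\asymp p^{-\sum_\tau F_1(x(\tau))}$.

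Put the odd maps in Smith form, which leaves the even maps uniform. Let $\gamma$ and $\gamma'$ be the valuations of the $i$th invariant of $d_{2k-1}$ and the $j$th invariant of $d_{2k+1}$. Zero or missing invariants have valuation $\ell$. The equations say that the $(i,j)$ entry of $d_{2k}$ is divisible by $p^{\ell-\min(\gamma,\gamma')}$. They therefore all hold with probability $p^{-\sum_\tau F_2(x(\tau))}$.

Thus, for a uniform chain complex and up to bounded factors, the probability of $x(\cdot)$ is proportional to the weight
\[
p^{-\sum_{\tau=1}^\ell(F(x(\tau))-c)} .
\]
The sequences with values in one fixed maximal chain of $L$ have total weight $\binom{\ell+\theta}{\theta}\ge\ell^\theta/\theta!$.

Group all sequences by their set $S$ of values, which is a chain in $B$. There are boundedly many such sets. Put $j=|S\cap L|\le\theta+1$. If $j\ge1$, first choose the multiplicities of the elements outside $L$. Each contributes a factor at most $\sum_{i\ge1}p^{-i}\le2/p$. The other multiplicities can be chosen in at most $\ell^{j-1}$ ways. So $S$ has weight at most $\ell^{j-1}(2/p)^{|S\setminus L|}$. If $j=0$, its weight is at most $\ell^{|S|}p^{-\ell}=O(1/(p\ell))$.

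If $x^-\notin S$, then $j\le\theta$. Consequently
\[
\prob(x^-\notin S)=O(1/\ell),\qquad \prob(S\not\subseteq L)=O(1/p).
\]
When $x^-\in S$ we have $x(1)\le x^-$, with equality if also $S\subseteq L$. So the odd ranks modulo $p$ are at most the $r_i^*$ with probability $1-O(1/\ell)$, and equal to them with probability $1-O(1/\ell+1/p)$.

Apply the same statement to $(0,a_0,\dots,a_n)$. This only shifts the degrees, and it gives the same conclusion for the even ranks. The theorem follows from $\beta_i=a_i-r_i-r_{i+1}$.
\end{proof}

\section{Questions}

\begin{itemize}
\item Theorem \ref{thm:odd} treats one pattern of unequal tolerances. Which Betti vectors arise from conditioning on $\|d_id_{i+1}\|\le\eps^{\omega_i}$, for arbitrary $\omega_i>0$? What is the largest total homology obtainable for a given $\vec a$?

\item For fixed $p$ and $\ell\to\infty$, Theorem \ref{thm:finite} gives a lower bound on the Betti numbers. What is the limiting distribution of $\beta-\beta^*$?

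\item Our proofs use the grading to integrate out every second map. What is the limit for the ungraded complexes of \cite{GP}, that is, for one Gaussian square matrix $D$ conditioned on $\|D^2\|\le\eps$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AK} A. Ababneh and M. Kahle, \emph{Random chain complexes of real vector spaces}, arXiv:2602.10783.

\bibitem{Ao} M. Aoyagi, \emph{Consideration on the learning efficiency of multiple-layered neural networks with linear units}, Neural Networks 172 (2024), 106132.

\bibitem{AW} M. Aoyagi and S. Watanabe, \emph{Stochastic complexities of reduced rank regression in Bayesian estimation}, Neural Networks 18 (2005), 924--933.

\bibitem{Arcs} \emph{Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression}, preprint, arXiv:2612.21638.

\bibitem{BB} M. Bertola and T. Bothner, \emph{Universality conjecture and results for a model of several coupled positive-definite matrices}, arXiv:1407.2597.

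\bibitem{CZ} M. J. Catanzaro and M. J. Zabka, \emph{A model for random chain complexes}, arXiv:1901.00964.

\bibitem{DT} N. M. Dunfield and W. P. Thurston, \emph{Finite covers of random 3-manifolds}, Invent. Math. 166 (2006), 457--521.

\bibitem{Ev} S. N. Evans, \emph{Elementary divisors and determinants of random matrices over a local field}, Stochastic Process. Appl. 102 (2002), 89--102.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{GP} V. L. Ginzburg and D. V. Pasechnik, \emph{Random chain complexes}, arXiv:1602.08538.

\bibitem{LR} S. Pepin Lehalleur and R. Rim\'anyi, \emph{Geometry of the fibers of the multiplication map of deep linear neural networks}, arXiv:2411.19920.

\bibitem{LM} N. Linial and R. Meshulam, \emph{Homological connectivity of random 2-complexes}, Combinatorica 26 (2006), 475--487.

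\bibitem{Mu} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem{Ti} J. Tian, \emph{Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian}, arXiv:2611.22414.

\bibitem{Wa} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.

\end{thebibliography}

\end{document}
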